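\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\low}[1]{V_{#1}^{low}}
\newcommand{\upp}[1]{V_{#1}^{upp}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Privacy and Utility Tradeoff\\ in Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geng, Ding, Guo and Kumar bounded the least amplitude and the least power of an additive noise that makes a real-valued query $(\e,\delta)$-differentially private. They deduced that truncated Laplacian noise is asymptotically optimal at high privacy. We give a short, self-contained proof of their theorem with the same constants. If $Y$ is the absolute value of the truncated Laplacian noise at sensitivity one, then their upper bounds are the moments of $Y$, and their lower bounds turn out to be the moments of $\fl{Y}$. One recurrence proves both bounds, and tightness amounts to the fact that rounding changes a large number by a small fraction. The proof uses no linear programming, needs no integrality assumption, and shows that the relative gap is $O(\e+\delta)$ uniformly.
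\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \citep{DMNS06} and its approximate form \citep{DKMMN06} limit how much one person's record can affect the distribution of a published statistic. The usual way to meet such a limit is to add random noise, and one would like to add as little as possible.

For $\e$-differential privacy and one real-valued query, the best noise has a staircase density \citep{GVpure,SD13}. For $(\e,\delta)$-differential privacy and integer-valued queries, \citet{GVapprox} used linear programming duality to find the least amplitude and power up to constant factors at high privacy. \citet{GDGK} transferred that lower bound to real-valued queries and matched it asymptotically with the truncated Laplacian mechanism. Theirs is the theorem that we reprove. More recently, \citet{SLW} approximated the optimum at fixed $(\e,\delta)$ by converging families of linear programs.

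The work closest to our argument is that of \citet{AR}, who proved an anti-concentration inequality for additive noise under $f$-differential privacy. The tail inequality \eqref{eq:tail} below is a special case of their Theorem~5, and we do not claim it as new. We obtain it directly by iterating the privacy constraint, as in the standard proof of group privacy. \citet{DVGM} use such a recurrence to find the optimal rule for private partition selection. The test sets we use, half-lines, are already those of \citet{GVapprox}.

\subsection{Our Contributions}

We prove all the bounds and limits in Theorems 1--7 of \citet{GDGK}, using no outside result beyond elementary calculus and probability.

First, we observe that their two bounds on the least $p$-th absolute moment $V_p^*$ of the noise, for $p=1,2$ and sensitivity one, can be written as
\[
\E\fl{Y}^p\;\le\; V_p^*\;\le\;\E Y^p
\]
for a single random variable $Y$. In this form the lower bound takes a few lines, and so does its comparison with the upper bound.

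Second, the same lines give slightly more. \citet{GDGK} assume that a certain parameter $n$ is an integer, and they let $\e\to0$, $\delta\to0$, or $\e=\delta\to0$. We drop the assumption, and also show that the ratio of the bounds is always at least $1-2p(\e+2\delta)$.

\subsection{Organization}

Section~\ref{sec:formulation} sets up the problem. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:tight} prove the upper bounds, the lower bounds and their tightness, and together form the whole proof. Section~\ref{sec:comparison} compares it with earlier arguments, and Section~\ref{sec:conclusion} closes with two side remarks.

\section{Problem Formulation}\label{sec:formulation}

Fix $\e>0$ and $0<\delta<\frac12$. A mechanism $\mathcal K$ is $(\e,\delta)$-differentially private if $\Pr[\mathcal K(D)\in S]\le e^\e\Pr[\mathcal K(D')\in S]+\delta$ for all neighboring datasets $D,D'$ and all events $S$. We consider $\mathcal K(D)=q(D)+X$, where the law of $X$ does not depend on $D$. All that is known about the real-valued query $q$ is its sensitivity $\Delta$, the largest value of $|q(D)-q(D')|$ over neighbors. The requirement on $X$ is therefore the following.

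\begin{definition}[Private Noise]
A real random variable $X$ is \emph{private} if
\begin{equation}\label{eq:dp}
\Pr[X\in S]\le e^\e\Pr[X\in S+d]+\delta
\qquad\text{for all Borel } S\subseteq\R \text{ and } |d|\le\Delta .
\end{equation}
\end{definition}

The minimum noise amplitude $V_1^*$ and the minimum noise power $V_2^*$ are
\[
V_p^*:=\inf\{\E|X|^p : X\text{ is private}\},\qquad p\in\{1,2\}.
\]
A noise $X$ is private at sensitivity $\Delta$ exactly when $X/\Delta$ is private at sensitivity $1$. \textbf{We therefore take $\Delta=1$.} For general $\Delta$, multiply $V_p^*$ and its bounds by $\Delta^p$.

\section{Upper Bound: Truncated Laplacian Mechanism}\label{sec:upper}

Moving a half-line outward by one unit can reduce its probability only as far as \eqref{eq:dp} allows. A noise that does this as fast as possible on both sides should have a two-sided tail $g$ with
\begin{equation}\label{eq:rec}
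g(0)=1,\qquad g(t)=e^\e g(t+1)+2\delta .
\end{equation}
These equations are satisfied by the decreasing function
\[
g(t):=(1+c)e^{-\e t}-c,\qquad\text{where } c:=\frac{2\delta}{e^\e-1}.
\]
Its zero is the real number
\[
n:=\frac1\e\log\Big(1+\frac{e^\e-1}{2\delta}\Big),
\]
and $n>1$ because $g(1)=e^{-\e}(1-2\delta)>0$.

\begin{definition}[Truncated Laplacian Noise \citep{GDGK}]
Let $h:=\e(1+c)$. The truncated Laplacian noise $Z$ has density $f(x)=\frac h2e^{-\e|x|}$ on $[-n,n]$, and $f(x)=0$ elsewhere. We write $Y:=|Z|$.
\end{definition}

On $[0,n]$ we have $2f=-g'$. So $f$ has total mass $1$, and
\begin{equation}\label{eq:Ytail}
\Pr[Y\ge t]=\max\{g(t),0\}\qquad(t\ge0).
\end{equation}

\begin{theorem}[Upper Bounds on Minimum Noise Amplitude and Power]\label{thm:upper}
The noise $Z$ is private. Hence $V_p^*\le\upp p:=\E Y^p$, and
\[
\upp1=\frac1\e-cn,\qquad \upp2=\frac2{\e^2}-\frac{2cn}{\e}-cn^2 .
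\]
\end{theorem}

\begin{proof}
By symmetry assume $0\le d\le1$. The inequality $f(x)\le e^\e f(x+d)$ is trivial for $|x|>n$. It holds for $x\in[-n,n-1]$, because then $x+d\in[-n,n]$ and $|x+d|\le|x|+1$. The remaining interval $(n-1,n]$ has mass $\frac12g(n-1)=\delta$, by \eqref{eq:rec}. Integrating over $S$ gives \eqref{eq:dp}.

The density of $Y$ on $[0,n]$ is $\e(g+c)$, and $\E Y^p=\int_0^npt^{p-1}g(t)\,dt$. Therefore $\E Y^p=\frac p\e\,\E Y^{p-1}-cn^p$, which gives both formulas.
\end{proof}

Substituting the values of $c$ and $n$ gives the upper bounds as they are written in \citet{GDGK}.

\section{Lower Bound}\label{sec:lower}

Every private noise obeys \eqref{eq:rec} as an inequality, so at the integers its tail is at least that of $Z$.

\begin{theorem}[Lower Bounds on Minimum Noise Amplitude and Power]\label{thm:lower}
We have $V_p^*\ge\low p:=\E\fl{Y}^p$.
\end{theorem}

\begin{proof}
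Let $X$ be private, and put $u_k:=\Pr[X\ge k]+\Pr[X<-k]$ for integers $k\ge0$. Then $u_0=1$. Apply \eqref{eq:dp} to $[k,\infty)$ with $d=1$ and to $(-\infty,-k)$ with $d=-1$, and add:
\[
u_k\le e^\e u_{k+1}+2\delta .
\]
By \eqref{eq:rec} and induction, $u_k\ge g(k)$. Since $\Pr[|X|\ge k]\ge u_k\ge0$, it follows from \eqref{eq:Ytail} that
\begin{equation}\label{eq:tail}
\Pr[|X|\ge k]\ge\Pr[Y\ge k]\qquad(k=1,2,\dots).
\end{equation}
Multiplying by $k^p-(k-1)^p$ and summing over $k$ gives $\E\fl{|X|}^p\ge\E\fl{Y}^p$. Finally, $|X|\ge\fl{|X|}$.
\end{proof}

These are exactly the lower bounds of \citet{GDGK}. They set $b=e^{-\e}$ and $a=e^{-\e}\big(\delta+\frac{e^\e-1}2\big)$, so that $2ab^k=g(k)-g(k+1)$. They then assume that a partial sum of $\sum_k ab^k$ equals $\frac12$, which says that the zero $n$ of $g$ is an integer. In that case $\Pr[\fl Y=k]=2ab^k$ for $0\le k<n$, and so
\begin{equation}\label{eq:theirs}
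\low p=2a\sum_{k=0}^{n-1}b^kk^p ,
\end{equation}
which is their definition.

\section{Tightness of the Lower and Upper Bounds}\label{sec:tight}

It remains to measure what is lost by rounding $Y$ down. Write
\begin{equation}\label{eq:ratio}
R_p:=\frac{\low p}{\upp p}=\frac{\int_0^n\fl t^p\,e^{-\e t}\,dt}{\int_0^nt^p\,e^{-\e t}\,dt}.
\end{equation}

\begin{theorem}[Tightness for Noise Amplitude and Power]\label{thm:tight}\leavevmode
\begin{enumerate}
\item For fixed $\delta$,
\[
\lim_{\e\to0}R_1\ge1-2\delta,\qquad\lim_{\e\to0}R_2\ge(1-\delta)(1-2\delta).
\]
\item For fixed $\e$,
\[
\lim_{\delta\to0}R_1=\frac{\e}{e^\e-1},\qquad\lim_{\delta\to0}R_2=\frac{\e^2(1+e^\e)}{2(e^\e-1)^2}.
\]
\item For all $\e$ and $\delta$,
\[
1-2p(\e+2\delta)\le R_p\le1 .
\]
Thus $R_p\to1$ as $(\e,\delta)\to(0,0)$ in any manner, and in particular along $\e=\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. As $\e\to0$ we have $n\to N:=\frac1{2\delta}>1$, so \eqref{eq:ratio} tends to $(p+1)N^{-p-1}\int_0^N\fl t^p\,dt$. As a function of $N$, this integral is linear between consecutive integers. At the integers it equals
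\[
s_1(N):=\frac{N(N-1)}2\quad(p=1),\qquad s_2(N):=\frac{N(N-1)(2N-1)}6\quad(p=2).
\]
Both polynomials are convex on $[1,\infty)$, so the integral is at least $s_p(N)$. The two limits are therefore at least $1-\frac1N$ and $(1-\frac1{2N})(1-\frac1N)$.

2. As $\delta\to0$ we have $n\to\infty$, so \eqref{eq:ratio} tends to $\E\fl W^p/\E W^p$, where $W$ is exponential with rate $\e$. The first two moments of $W$ are $\frac1\e$ and $\frac2{\e^2}$. Those of the geometric variable $\fl W$ are $\frac1{e^\e-1}$ and $\frac{e^\e+1}{(e^\e-1)^2}$.

3. Clearly $R_p\le 1$. The density of $Y$ is at most $h$, so $\E Y\ge\int_0^{1/h}(1-ht)\,dt=\frac1{2h}$. Also $h=\e+\e c\le\e+2\delta$. Using $Y^p-\fl Y^p\le pY^{p-1}$ and, for $p=2$, $\E Y^2\ge(\E Y)^2$, we get
\[
1-R_p\le\frac{p\,\E Y^{p-1}}{\E Y^p}\le\frac p{\E Y}\le2p(\e+2\delta).\qedhere
\]
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

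The mechanism and the idea of its privacy proof are those of \citet{GDGK}. The savings are in the lower bound and in tightness.

For the lower bound, \citet{GDGK} discretize the noise and the cost on a fine grid. For each of the two costs they verify a side condition, and then invoke Theorem~8 of \citet{GVapprox}. That theorem is in turn proved by symmetrizing the noise, relaxing to an infinite linear program and constructing a feasible point of its dual. The induction in Theorem~\ref{thm:lower} replaces this entire chain, including the imported theorem. Taking one half-line closed and the other open makes $u_0=1$ for every law, so asymmetric noise and atoms need no separate treatment.

For tightness, \citet{GDGK} sum \eqref{eq:theirs} in closed form and find the asymptotics of four bounds in three regimes. When $\e=\delta$, they compute the leading constants of the upper and lower bounds separately and find that they agree. Formula \eqref{eq:ratio} makes the closed forms unnecessary, and the constants agree because $0\le Y-\fl Y<1$.

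One could instead take \eqref{eq:tail} from Theorem~5 of \citet{AR}, whose Corollary~12 draws a similar stochastic comparison for canonical noise distributions. Their theorem is more general, since it covers all symmetric nontrivial tradeoff functions and also half-integer radii. Its proof passes through group privacy for tradeoff functions, a total variation bound, and a formula for the fixed points associated with iterated tradeoff functions. None of this is needed here. That route would also still require the passage from tails to the stated bounds and limits. This passage is supplied by \eqref{eq:theirs} and \eqref{eq:ratio}, which we have not seen elsewhere.

\section{Conclusion and Discussion}\label{sec:conclusion}

Truncated Laplacian noise has the smallest possible tail at each multiple of the sensitivity, and the theorem of \citet{GDGK} is this fact expressed in moments. We end with two remarks, neither of which is used above.

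\paragraph{Integer-valued queries.}
Suppose that $\Delta$, the noise and the shifts $d$ are integers. Theorem~\ref{thm:lower} uses only the shifts $\pm\Delta$, so the lower bound $\Delta^p\,\E\fl Y^p$ still holds. Rounding $\Delta Z$ to the nearest integer gives a private noise, because rounding commutes with integer shifts. It increases the $L^p$ norm by at most $\frac12$, while $\|\Delta Z\|_p\ge\frac{\Delta}{2(\e+2\delta)}$. So the ratio of the bounds again tends to $1$ as $(\e,\delta)\to(0,0)$. This recovers the observation of \citet{GDGK} that the constant-factor gap of \citet{GVapprox} closes.

\paragraph{The closed forms at non-integer $n$.}
\citet{GDGK} prove their lower bounds only for integer $n$, but they take limits in the closed forms of \eqref{eq:theirs}, which make sense for real $n$. The theorem also holds under this reading. Let $W$ be exponential with rate $\e$, so that $K:=\fl W$ and $U:=W-K$ are independent. Put $H_p(x):=e^{-\e x}\,\E(x+K)^p$. For integers $x\ge0$, memorylessness gives $H_p(x)=\E[K^p;W>x]$. The closed forms are thus
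\[
\widetilde V_p:=(1+c)\big(\E K^p-H_p(n)\big)=(1+c)\,\E K^p-c\,\E(n+K)^p,
\]
whereas $\low p=(1+c)\big(\E K^p-\E[K^p;W>n]\big)$.

In the variable $v=e^{-\e x}$, the function $\E[K^p;W>x]$ is linear between consecutive integer values of $x$. The function $H_p$ is concave in $v$ for $x\ge1$, because
\[
\frac{dH_1}{dv}=x-\E U\qquad\text{and}\qquad\frac{dH_2}{dv}=(x-\E U)^2-\operatorname{Var}U
\]
increase with $x$ there. Hence $\E[K^p;W>n]\le H_p(n)$, and so $\widetilde V_p\le\low p\le V_p^*$.

For the limits, Theorem~\ref{thm:upper} and $W=K+U$ give
\[
\upp1-\widetilde V_1=\E U,\qquad\upp2-\widetilde V_2=2\widetilde V_1\,\E U+\E U^2 .
\]
As $\e\to0$, we have $\E U^p\to\frac1{p+1}$ and $\upp p\to\frac{N^p}{p+1}$, so $\widetilde V_p\to s_p(N)/N$. As $\delta\to0$, we have $cn^2\to0$, so $\widetilde V_p\to\E K^p$. As both tend to $0$, the two differences are at most $1$ and $2\,\E Y+1$, while $\upp p\ge(\E Y)^p$ and $\E Y\to\infty$. Every limit statement in Theorem~\ref{thm:tight} therefore holds for $\widetilde V_p/\upp p$ as well.

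\begin{thebibliography}{9}

\bibitem[Awan and Ramasethu(2023)]{AR}
J.~Awan and A.~Ramasethu.
Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance.
arXiv:2308.08343, 2023.

\bibitem[Desfontaines et~al.(2022)]{DVGM}
D.~Desfontaines, J.~Voss, B.~Gipson and C.~Mandayam.
Differentially private partition selection.
\emph{Proceedings on Privacy Enhancing Technologies}, 2022(1).

\bibitem[Dwork et~al.(2006a)]{DKMMN06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov and M.~Naor.
Our data, ourselves: privacy via distributed noise generation.
In \emph{EUROCRYPT}, 2006.

\bibitem[Dwork et~al.(2006b)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, 2006.

\bibitem[Geng et~al.(2018)]{GDGK}
Q.~Geng, W.~Ding, R.~Guo and S.~Kumar.
Privacy and utility tradeoff in approximate differential privacy.
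arXiv:1810.00877, 2018. Published as: Tight analysis of privacy and utility tradeoff in approximate differential privacy, \emph{AISTATS}, PMLR 108:89--99, 2020. Theorem numbers refer to the arXiv version.

\bibitem[Geng and Viswanath(2016a)]{GVpure}
Q.~Geng and P.~Viswanath.
The optimal noise-adding mechanism in differential privacy.
\emph{IEEE Transactions on Information Theory}, 62(2), 2016.

\bibitem[Geng and Viswanath(2016b)]{GVapprox}
Q.~Geng and P.~Viswanath.
Optimal noise adding mechanisms for approximate differential privacy.
\emph{IEEE Transactions on Information Theory}, 62(2), 2016. arXiv:1305.1330.

\bibitem[Selvi et~al.(2023)]{SLW}
A.~Selvi, H.~Liu and W.~Wiesemann.
Differential privacy via distributionally robust optimization.
arXiv:2304.12681, 2023.

\bibitem[Soria-Comas and Domingo-Ferrer(2013)]{SD13}
J.~Soria-Comas and J.~Domingo-Ferrer.
Optimal data-independent noise for differential privacy.
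\emph{Information Sciences}, 250:200--214, 2013.

\end{thebibliography}
\end{document}
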